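\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pt}{\tilde p}
\newcommand{\dreq}{\delta_{\mathrm{req}}}

\title{CoinCert: Certifying Quantized KV Attention\\ under Adaptive Queries with Hidden Rounding Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A runtime certificate for a quantized KV cache bounds the total variation between exact and compressed attention. WitCert proves the bound $\frac12(A^2-1)$, where $A$ is an attention-weighted exponential moment of per-token error radii. Its radii are either worst case, or probabilistic and restricted to queries independent of the dither; a probabilistic guarantee for free-running decoding was left open. We find the best possible function of $A$, and then go past it with a meter that estimates the error actually incurred. We keep the stored bits of the dithered cache and change the decoder: generation reads the stochastically rounded key, and the meter subtracts the dither \emph{twice}. We assume exact arithmetic and fresh ideal coins that generation sees only through the rounded keys. \emph{Soundness}: each reading fails with probability at most $\delta$, for arbitrarily adaptive keys and queries, with no witness storage. \emph{Tightness}: the expected excess over the true total variation is $O(\varsigma\sqrt{\log(3/\delta)})$, where $\varsigma$ is the largest logit noise scale, with no factor for context length or head dimension. On an explicit family of inputs the reading is optimal up to a constant among witness-free meters. \emph{Gating}: two specified fallback rules preserve a request-level guarantee on runs of unbounded length. The price is a served key whose mean squared error is, on average, twice that of subtractive dither. The method extends to black-box quantizers with a hidden sign witness.
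\end{abstract}

\section{Introduction}
A decoder that serves attention from quantized keys needs to know when to fetch the originals. WitCert, by Wei, Liu, Wang and Wang~\cite{witcert}, answers with a computable bound. Let $p$ and $\pt$ be the exact and compressed attention distributions over $S$ tokens, in a head of dimension $d$. If the logit error of token $t$ is at most $c_t$ in magnitude, their Theorem~1 gives
\begin{equation}\label{eq:eform}
\TV(p,\pt)\le\tfrac12(A^2-1),\qquad A=\sum_t\pt_te^{c_t}.
\end{equation}
The radii come in two tiers. Tier~A applies Cauchy--Schwarz to stored residual norms. It covers every query, by charging each one as if it were aligned with every residual. Tier~B uses subtractive dither and a union bound over tokens. It needs no side storage, but it assumes that the query is independent of the dither. Decoding violates that assumption, because each query is computed from earlier reads of the same cache. Section~4.2 of~\cite{witcert} names two possible remedies and leaves both open: an adaptive analysis of the existing certificate, or a design that reserves part of the randomness for certification.

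We show that the first remedy fails for general adaptive queries, and we carry out the second without changing what is stored. Tier~B stores a coordinate $x$ as $n=\mathrm{round}(x/s+\xi)$, with step $s$ and a regenerable uniform dither $\xi$. There are three useful ways to decode it:
\[
\underbrace{s\,n}_{\text{served here}},\qquad
\underbrace{s\,(n-\xi)}_{\text{served by WitCert}},\qquad
\underbrace{s\,(n-2\xi)}_{\text{read by our meter}}.
\]
The third value is an unbiased estimate of $x$ \emph{even after conditioning on $x$ and on the first value}. Its error therefore remains centred, whatever the decoder has learned about the keys it serves.

\textbf{Terminology.} As in~\cite{witcert}, a \emph{meter} is a runtime upper bound on attention total variation, and a \emph{witness} is per-token side data stored for it. \emph{Coins} are random numbers drawn when a key is written. A \emph{shadow key} is a second reconstruction, used by the meter alone. A run is \emph{sealed} if the coins affect generation only through the served keys (Sec.~\ref{sec:sealed}).

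Contributions: (1) The optimal replacement for $\frac12(A^2-1)$ as a function of $A$ (Theorem~\ref{thm:sharp}). It is strictly smaller for every $A>1$ and never reaches $1$, but it also shows that $A$ alone allows no first-order gain. (2) A confidence bound for total variation from logits observed with independent sub-Gaussian noise, with no union bound over tokens (Theorem~\ref{thm:shadow}). (3) The main result: a two-tier meter that is sound in every sealed run, however adaptive, and that tracks the realized error (Theorem~\ref{thm:main}). It needs no witness under stochastic rounding. For a black-box quantizer, $m$ extra hidden bits per band leave an expected excess of $O(\max_tc_t\sqrt{\log(3/\delta)/m})$. (4) Two gates that remain safe although their decisions feed back into generation (Theorem~\ref{thm:gate}). (5) Matching lower bounds and separations on an explicit family with nearly uniform attention (Theorem~\ref{thm:lower}, Table~\ref{tab:rates}). The paper is theoretical and reports no measurements.

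\begin{table}[ht]\centering\small
\caption{Readings on the family of Sec.~\ref{sec:lower}, in units of the logit noise scale $\varsigma$, for even $S$, $d\ge128$ and $e^{-d}\le\delta\le10^{-4}$. All rows store the same codes. Lower bounds hold with probability at least $1/2$, and the upper bound holds in expectation.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Meter & Queries covered & Reading\\
\midrule
Any zero-error meter, witness $\le d/100$ bits per token & all & $\Omega(\sqrt d)$\\
WitCert Tier B, before clamping at $1$ & fixed & $\Omega(\sqrt{\log(S/\delta)})$\\
Any witness-free meter, subtractive decoder & adaptive & $\Omega(1+\sqrt{d/S})$\\
Any witness-free meter, either decoder & fixed & $\Omega(1+\sqrt{\log(1/\delta)/S})$\\
\textbf{This paper}, witness-free & \textbf{adaptive} & $O(1+\sqrt{\log(1/\delta)/S})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
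\textbf{Deterministic certificates.} Calver~\cite{calver} certifies quantized attention through a $\tanh$ bound on the largest logit error; the sharp inequality for the oscillation of the error appears in Cohen and Fausti~\cite{cf}. The strongest successor to Tier~A that we know is KeyWi, by Gao et al.~\cite{keywi}. It stores signed residual coefficients along directions favoured by the prefill queries, and combines several interval bounds. Outside those directions it still uses Cauchy--Schwarz. These certificates never fail, whereas ours fails with a chosen probability. Theorem~\ref{thm:lower}(c) quantifies what that concession buys in high dimension.

\textbf{Probabilistic certificates.} Tier~B of~\cite{witcert} is the closest result. Later work by its authors adds tail bounds for the norm witness under stochastic rounding, a telescoping failure budget that we borrow~\cite{hetero}, and anytime-valid admission~\cite{pricing}. Xie and Alanwar~\cite{xie} randomize eviction so that its variance can be estimated, and measure the coverage of the resulting radius empirically. We know of no earlier certificate that recovers the realized logit error from the rounding coins.

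\textbf{Dither and sketches.} Stochastic rounding is non-subtractive uniform dither, and both kinds of dither are classical~\cite{lwv,gs}. Our served and shadow keys lie symmetrically around the subtractive reconstruction. This resembles the construction of two views of one observation in data fission~\cite{fission}, and the symmetry between two equally distributed noises in Noisier2Noise~\cite{n2n}. The sign estimator in our Tier~A is QJL~\cite{qjl}, which TurboQuant~\cite{turbo} applies to quantization residuals. Those methods serve the estimate, while we withhold it from generation.

\textbf{Adaptivity.} Adaptive queries are known to break linear sketches~\cite{hw} and holdout sets. Our adaptive lower bound uses a majority attack of the kind studied by Blum and Hardt~\cite{bh}. One of our gates adapts sketch switching~\cite{bjwy}, and our conditioning lemma is the rectangle property of communication protocols~\cite{kn}. One step of Theorem~\ref{thm:shadow} uses Gaussian linearization as in Hsu, Kakade and Zhang~\cite{hkz}.

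\section{Two Limits of the Exponential Certificate, and a Replacement}
\label{sec:bound}
\textbf{Setup and notation.} A \emph{read} consists of a query $q\in\mathbb R^d$ and $S$ tokens with exact keys $k_t$ and served keys $\hat k_t$, all taken after RoPE. The distributions $p$ and $\pt$ are the softmaxes of $q\cdot k_t/\sqrt d$ and $q\cdot\hat k_t/\sqrt d$. Put $r_t=\hat k_t-k_t$ and $\varepsilon_t=q\cdot r_t/\sqrt d$. With $I=\{t:p_t>\pt_t\}$ and $J$ its complement,
\[
T:=\TV(p,\pt)=p(I)-\pt(I)=\pt(J)-p(J).
\]
When proving an upper bound on $T$ we assume $T>0$, so that both sets are nonempty. Norms are Euclidean, $\odot$ is the entrywise product, and logarithms are natural.

A variable $X$ has \emph{proxy} $\sigma^2$ if $\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. It then has mean zero and variance at most $\sigma^2$, and $\PP(X>\kappa\sigma)\le e^{-\kappa^2/2}$ for $\kappa>0$. Proxies add over independent summands. We use three standard examples. The uniform law on $[-a,a]$ has proxy $a^2/3$~\cite[Lemma~2]{witcert}. A centred variable confined to an interval of length $s$ has proxy $s^2/4$. A centred $1$-Lipschitz function of a standard Gaussian has proxy $1$~\cite[Lemma~2.2, Theorem~5.5]{blm}.

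\textbf{The existing radii.} Tier~A of~\cite{witcert} splits the channels into $B$ bands, stores the band norms $w_{t,b}$ of $r_t$, and takes
\begin{equation}\label{eq:ct}
c_t=\frac1{\sqrt d}\sum_b\|q_b\|\,w_{t,b}.
\end{equation}
Tier~B serves $s(n-\xi)$, whose error is uniform on $[-s/2,s/2]$. With step $s_{t,j}$ in channel $j$ and failure probability $\delta$ per read, it takes
\begin{equation}\label{eq:vs}
c_t=\varsigma_t\sqrt{2\log(2S/\delta)},\qquad \varsigma_t^2=\frac1{12d}\sum_jq_j^2s_{t,j}^2.
\end{equation}

\textbf{A two-token counterexample.} The first limit is that the non-adaptivity assumed in~\cite{witcert} for~\eqref{eq:vs} cannot be dropped. Let $d=128$. Token~2 has key $0$ and is held exactly. Token~1 has key $(126.5,0,\dots,0)$, so its per-token INT8 step, without outlier bypass, is $1$. Give the tokens scalar values $1$ and $0$. For $j\ge2$, the output on the $j$th unit query reveals the sign of $r_{1,j}$. After these $127$ reads, ask the query with $q_1=0$ and $q_j=-\rho\,\mathrm{sign}(r_{1,j})$. Then $p=(\frac12,\frac12)$ and
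\[
-\varepsilon_1=\varsigma_1\sqrt{12/127}\,\sum_{j\ge2}|r_{1,j}|.
\]
The sum has mean $31.75$ and, once centred, proxy $127/48$. It is at least $26.75$ with probability at least $1-e^{-600/127}>0.99$, and then $\varepsilon_1\le-8.2\varsigma_1$. For every $\delta\ge10^{-13}$, \eqref{eq:vs} gives $c_1\le8\varsigma_1$, so $A-1\le e^{\varepsilon_1+c_1}\le e^{-0.2\varsigma_1}$. As $\rho\to\infty$, the meter tends to $0$ while $T$ tends to $\frac12$.

\medskip
The second limit applies even when the radii are correct.

\begin{theorem}[Sharp exponential bound]\label{thm:sharp}
If $|\varepsilon_t|\le c_t$ for every $t$ and $A=\sum_t\pt_te^{c_t}$, then
\[
T\le\Psi(A):=\begin{cases}1-1/A,&1\le A\le2,\\[2pt] A^2/(A^2+4),&A\ge2.\end{cases}
\]
For every $A\ge1$, no smaller value is valid, even for two tokens.
\end{theorem}
\begin{proof}
Let $\mu=\pt(J)$, and let $\alpha$ and $\beta$ be the sums of $\pt_t(e^{c_t}-1)$ over $I$ and $J$. Put $X=1-\mu+\alpha$ and $Y=\mu+\beta$, so that $X+Y=A$. We have $\sum_I\pt_te^{-\varepsilon_t}\le X$, and Cauchy--Schwarz gives $\sum_J\pt_te^{-\varepsilon_t}\ge\mu^2/Y$. As $p_t$ is proportional to $\pt_te^{-\varepsilon_t}$, it follows that $p(J)\ge\mu^2/(\mu^2+XY)$. Write $XY=\mu(1-\mu)+G$, where $G=\mu\alpha+(1-\mu)\beta+\alpha\beta$. Then
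\[
T\le\mu-\frac{\mu^2}{\mu+G}=\frac{\mu G}{\mu+G}\le\frac G{1+G}.
\]
Always $G\le XY\le A^2/4$. If $A\le2$, then $\alpha,\beta\le1$ and
\[
A-1-G=(1-\mu)\alpha(1-\beta)+\mu\beta(1-\alpha)\ge0.
\]
This proves both cases. For sharpness take $\pt=(a,1-a)$ and $\varepsilon=(-c_1,c_2)$, and let $a\to0$. If $A\le2$, choose $c_2=0$ and $ae^{c_1}=A-1+a$. If $A\ge2$, choose $ae^{c_1}=(1-a)e^{c_2}=A/2$. In each case $p_1\to\Psi(A)$.
\end{proof}

At tolerance $0.2$ this admits $A\le1.25$, where~\eqref{eq:eform} admits $A\le\sqrt{1.4}\approx1.183$. Both bounds equal $A-1$ to first order, however. A gain in order requires more information.

\textbf{The replacement.} Suppose that the meter sees a second copy of the exact logits, with independent errors $\eta_t$ of known proxies $\sigma_t^2$. It can then compute the \emph{shadow attention}
\[
p'_t=p_te^{\eta_t}/W,\qquad W=\sum_tp_te^{\eta_t}.
\]
For $\delta\in(0,1)$ put $\kappa=\sqrt{2\log(3/\delta)}$, $\sigma=\max_t\sigma_t$ and $g_t=e^{\kappa\sigma_t}-1$. Define
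\begin{equation}\label{eq:meter}
\begin{gathered}
M=\min\bigl\{1,\ \TV(p',\pt)+\min(R_1,R_2)\bigr\},\\
R_1=\tanh\Bigl(\frac{\kappa\sigma}{\sqrt8}+\frac{\sigma^2}8\Bigr),\qquad
R_2=\max\Bigl\{\|p'\odot g\|,\ \|\pt\odot g\|+\tfrac12\sum_t\pt_t\sigma_t^2\Bigr\}.
\end{gathered}
\end{equation}
For comparison, $A-1$ is the $\ell_1$ norm of the vector with entries $\pt_t(e^{c_t}-1)$. The margin $R_2$ uses $\ell_2$ norms, and its radii contain no $\log S$.

\begin{lemma}[Mean displacement]\label{lem:mean}
With $p$ fixed and the $\eta_t$ as above, $\E\,\TV(p,p')\le\sigma/2+\sigma^2$.
\end{lemma}
\begin{proof}
We may assume $\sigma\le1$. Let $D_t=\eta_t-\sum_lp_l\eta_l$. Jensen's inequality gives $p'_t\le p_te^{D_t}$, so $\TV(p,p')\le\sum_tp_t(e^{D_t}-1)_+$. The variable $D_t$ has proxy $\nu_t=\sigma^2(1-2p_t+\|p\|^2)\le2$, and $\sum_tp_t\nu_t\le\sigma^2$. Since $(e^x-1)_+\le x_++(e^x-1-x)$,
\[
\E(e^{D_t}-1)_+\le\tfrac12\sqrt{\nu_t}+e^{\nu_t/2}-1\le\tfrac12\sqrt{\nu_t}+\nu_t.
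\]
Average with weights $p_t$ and use concavity of the square root.
\end{proof}

\begin{theorem}[Shadow bound]\label{thm:shadow}
Fix $p$, $\pt$ and $(\sigma_t)$, and let the $\eta_t$ be independent with proxies $\sigma_t^2$. Then $\PP(T>M)\le\delta$, and
\begin{align}
\E M&\le T+\Bigl(\frac12+\frac\kappa{\sqrt8}\Bigr)\sigma+\frac98\sigma^2,\label{eq:tight1}\\
\E M&\le e^{\kappa\sigma}\Bigl(T+\frac\sigma2+\sigma^2\Bigr)+(e^{\kappa\sigma}-1)\|\pt\|+\frac{\sigma^2}2.\label{eq:tight2}
\end{align}
\end{theorem}
\begin{proof}
Write $T'=\TV(p',\pt)$. The set $I$ is unknown to the meter but is not random, and
\begin{equation}\label{eq:oneset}
T-T'\le p(I)-p'(I).
\end{equation}
We exclude three events, each of probability at most $e^{-\kappa^2/2}=\delta/3$.

\emph{Step 1: the margin $R_1$.} Let $\pi_t=p_t/p(I)$ on $I$ and $\pi_t=p_t/p(J)$ on $J$. By Jensen's inequality on $I$,
\[
\log\frac{p(I)}{p(J)}-\log\frac{p'(I)}{p'(J)}\le\Lambda:=-\sum_I\pi_t\eta_t+\log\sum_J\pi_te^{\eta_t}.
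\]
The two terms are independent, and the first has proxy $\sigma^2$. The moment $\E(\sum_J\pi_te^{\eta_t})^\lambda$ is at most $e^{\lambda^2\sigma^2/2}$ for $\lambda\ge1$ by convexity, and at most $e^{\lambda\sigma^2/2}$ for $0\le\lambda\le1$ by concavity. Hence $\E e^{\lambda\Lambda}\le e^{\lambda^2\sigma^2+\lambda\sigma^2/2}$ for all $\lambda\ge0$. By Chernoff's bound, $\Lambda\le\sqrt2\kappa\sigma+\sigma^2/2$ except with probability $\delta/3$. Lowering log-odds by at most $h\ge0$ lowers a probability by at most $\tanh(h/4)$. So~\eqref{eq:oneset} gives $T-T'\le R_1$.

\emph{Step 2: the margin $R_2$ when $W\le1$.} Put $a_t=p_te^{\eta_t}$ and $v^2=\sum_Ip_t^2\sigma_t^2$. We claim that, except with probability $\delta/3$,
\begin{equation}\label{eq:step2}
\sum_I(p_t-a_t)\le\|a\odot g\|.
\end{equation}
If $v=0$, the left side vanishes almost surely. Otherwise set $\theta_t=p_t\sigma_t/v$, so that $\sum_I\theta_t^2=1$. Except with probability $\delta/3$ we have $\sum_Ip_t\eta_t\ge-\kappa v$, and then
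\[
\sum_Ia_te^{\theta_t\kappa\sigma_t}\ge\sum_Ip_t(1+\eta_t+\theta_t\kappa\sigma_t)\ge p(I).
\]
Convexity gives $e^{\theta_t\kappa\sigma_t}-1\le\theta_tg_t$. Thus $\sum_I(p_t-a_t)\le\sum_I\theta_ta_tg_t$, and Cauchy--Schwarz proves~\eqref{eq:step2}. If $W\le1$, then $a\le p'$ entrywise, so~\eqref{eq:oneset} and~\eqref{eq:step2} give $T-T'\le\|p'\odot g\|$.

\emph{Step 3: the margin $R_2$ when $W>1$.} In this case $p'\le a$, so $T'\ge\sum_J(\pt_t-a_t)_+$ and
\begin{equation}\label{eq:step3}
T-T'\le\sum_J\bigl(\min(p_te^{\eta_t},\pt_t)-p_t\bigr)\le\sum_JY_t,\qquad Y_t:=p_t\eta_t+\tfrac12\pt_t\eta_t^2.
\end{equation}
To check the second inequality, recall that $p_t\le\pt_t$ on $J$. For $\eta_t\le\log(\pt_t/p_t)$ it is Taylor's theorem, with second derivative at most $\pt_t$. Beyond that point the left summand is constant and $Y_t$ increases.

We bound $\sum_JY_t$ without conditioning on $W$. Discard the indices with $\sigma_t=0$; if none remain, the sum is zero. Put $b_t=\pt_t\sigma_t^2$ and $v_t=\pt_t\sigma_t\sqrt{1+\sigma_t^2/2}$. For an independent standard Gaussian $Z$ and $0<\lambda<1/b_t$,
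\[
\E e^{\lambda Y_t}=\E e^{(\lambda p_t+\sqrt{\lambda\pt_t}Z)\eta_t}
\le\E e^{\sigma_t^2(\lambda p_t+\sqrt{\lambda\pt_t}Z)^2/2}
=\frac1{\sqrt{1-\lambda b_t}}\exp\frac{\lambda^2p_t^2\sigma_t^2}{2(1-\lambda b_t)}.
\]
Using $-\log(1-x)\le x+x^2/(2(1-x))$ and $p_t\le\pt_t$, we obtain
\[
\log\E e^{\lambda(Y_t-b_t/2)}\le\frac{\lambda^2v_t^2}{2(1-\lambda b_t)}.
\]
For $t\in J$ define $\theta_t=\lambda v_t/(\kappa(1-\lambda b_t))$. As $\lambda$ runs from $0$ to $1/\max_Jb_t$, the sum $\sum_J\theta_t^2$ rises continuously from $0$ to $\infty$. Choose $\lambda$ so that it equals $1$, and note that $\theta_t/\lambda=v_t/\kappa+b_t\theta_t$. By Chernoff's bound, except with probability $\delta/3$,
\[
\sum_J\Bigl(Y_t-\frac{b_t}2\Bigr)\le\sum_J\frac{\lambda v_t^2}{2(1-\lambda b_t)}+\frac{\kappa^2}{2\lambda}\sum_J\theta_t^2
=\sum_J\Bigl(\kappa\theta_tv_t+\frac{\kappa^2\theta_t^2b_t}2\Bigr).
\]
With $u=\kappa\sigma_t$, the inequality $\kappa^2\ge3/2$ gives
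\[
\kappa v_t+\frac{\kappa^2b_t}2\le\pt_t\Bigl(u+\frac{u\sigma_t^2}4+\frac{u^2}2\Bigr)\le\pt_t\Bigl(u+\frac{u^2}2+\frac{u^3}6\Bigr)\le\pt_tg_t.
\]
As $\theta_t\le1$, the preceding sum is at most $\sum_J\theta_t\pt_tg_t\le\|\pt\odot g\|$. With~\eqref{eq:step3}, this gives $T-T'\le R_2$ when $W>1$. The three steps together prove $\PP(T>M)\le\delta$.

\emph{Step 4: the expected reading.} Lemma~\ref{lem:mean} and the triangle inequality give $\E T'\le T+\sigma/2+\sigma^2$. Together with $\tanh x\le x$, this proves~\eqref{eq:tight1}. Also $\|p'\|\le\|\pt\|+\sum_t(p'_t-\pt_t)_+=\|\pt\|+T'$. Hence $R_2\le(e^{\kappa\sigma}-1)(\|\pt\|+T')+\sigma^2/2$, which proves~\eqref{eq:tight2}.
\end{proof}

Theorem~\ref{thm:shadow} assumes nothing about the served errors $\varepsilon_t$. They may be biased, correlated, or aligned with the query. What remains is to supply shadow errors that stay independent and centred during decoding.

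\section{The Adaptive Two-Tier Meter: Hidden Signs and Hidden Dither}
Each tier defines a shadow key $k'_t$. The meter is~\eqref{eq:meter}, with $p'$ the softmax of $q\cdot k'_t/\sqrt d$, so that $\eta_t=q\cdot(k'_t-k_t)/\sqrt d$. As in~\cite{witcert}, coins are modelled as ideal random variables that can be regenerated at read time and take no per-token storage. A token held exactly has $k'_t=\hat k_t=k_t$ and $\sigma_t=0$.

\subsection{Tier A: a hidden sign witness for black-box schemes}
Let $\hat k_t$ come from any quantizer. For each band store a number $w_{t,b}\ge\|r_{t,b}\|$, such as the norm rounded upward. Append one coordinate to $r_{t,b}$ to obtain a vector $\bar r$ of norm exactly $w_{t,b}$. The coins are $m$ independent standard Gaussian vectors $G_1,\dots,G_m$, fresh for each token and band. Store the $m$ bits $\mathrm{sign}(G_l\cdot\bar r)$. Let $r'_{t,b}$ be the QJL estimate~\cite{qjl}
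\[
\sqrt{\frac\pi2}\,\frac{w_{t,b}}m\sum_{l=1}^m\mathrm{sign}(G_l\cdot\bar r)\,G_l
\]
with its last coordinate removed, and set $k'_t=\hat k_t-r'_t$. Generation continues to read $\hat k_t$.

\begin{lemma}[Sign witness]\label{lem:sign}
For fixed $q$, $k_t$ and $\hat k_t$, and with $c_t$ as in~\eqref{eq:ct}, the error $\eta_t$ has proxy
\begin{equation}\label{eq:sigA}
\sigma_t^2=\frac\pi{2md}\sum_b\|q_b\|^2w_{t,b}^2\le\frac\pi{2m}\,c_t^2.
\end{equation}
\end{lemma}
\begin{proof}
A band with $w_{t,b}=0$ contributes nothing. Otherwise let $u=\bar r/w_{t,b}$. For a standard Gaussian vector $G$, the vector $\mathrm{sign}(G\cdot u)G$ is the sum of $|G\cdot u|\,u$ and an independent standard Gaussian on $u^\perp$. The variable $|G\cdot u|-\sqrt{2/\pi}$ has proxy $1$. So $y\cdot\bigl(\mathrm{sign}(G\cdot u)G-\sqrt{2/\pi}\,u\bigr)$ has proxy $\|y\|^2$ for every $y$. Take $y=(q_b,0)$, rescale, and add over the independent samples and bands. The inequality holds because $\sum_bx_b^2\le(\sum_bx_b)^2$ for $x_b\ge0$.
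\end{proof}

For example, one band with a 16-bit norm and $m=240$ fills the 32 bytes that WitCert spends per token and head. It gives $\sigma_t<0.081\,\|q\|w_{t,1}/\sqrt d$.

\subsection{Tier B: the rounding coins as a free witness}
Draw an independent $\xi\sim\mathcal U[-\frac12,\frac12)$ for each coordinate $x$, and store $n=\mathrm{round}(x/s+\xi)$. Choose the steps so that nothing is clipped. This is the write path of~\cite{witcert}. Now serve $\hat x=sn$, and use $x'=s(n-2\xi)$ as the shadow coordinate. A channel kept in full precision has $x'=\hat x=x$ and counts as $s=0$.

\begin{lemma}[Subtracting the dither twice]\label{lem:coin}
Fix $x$, $s>0$ and a value of $n$ of positive probability, and put $a=n-x/s$. Conditionally on that value, $x'-x$ is uniform on $[-s(1-|a|),\,s(1-|a|)]$. Consequently, for fixed $q$ and $k_t$, and conditionally on all codes of token $t$, the error $\eta_t$ has proxy
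\begin{equation}\label{eq:sigB}
\sigma_t^2=\frac1{3d}\sum_jq_j^2s_{t,j}^2=4\varsigma_t^2.
\end{equation}
\end{lemma}
\begin{proof}
Up to endpoints, the code equals $n$ exactly when $\xi\in[-\frac12,\frac12]\cap[a-\frac12,a+\frac12]$. This interval has midpoint $a/2$ and length $1-|a|$. Since $x'-x=s(a-2\xi)$, the first claim follows, and $x'-x$ has conditional proxy $s^2/3$. Conditioning on all codes restricts each coin separately, so the channels remain independent.
\end{proof}

\textbf{Non-uniform grids.} The same idea covers stochastic rounding within the range of a format such as FP8. Use two independent coins per coordinate, one for even-numbered grid cells and one for odd-numbered cells. Suppose that the cells adjacent to $\hat x$ have widths $s_\pm$ and coins $\xi_\pm$, a missing cell having width $0$. Set $x'=\hat x-2s_-\xi_--2s_+\xi_+$. Lemma~\ref{lem:coin} applies to the cell containing $x$, and the other coin is still independent and centred. The conditional proxy is therefore $(s_-^2+s_+^2)/3$.

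\subsection{Sealed runs and the main theorem}
\label{sec:sealed}
A \emph{run} is a sequence of operations $i=1,2,\dots$ across all layers and heads. Operation $i$ has its own coins $\Xi_i$. All other inputs and randomness are collected in $\omega$, including the prompt, the sampling noise and any randomness of a black-box quantizer. The variables $\omega,\Xi_1,\Xi_2,\dots$ are independent.

A \emph{write} specifies an exact key, together with its reconstruction and band bounds (Tier~A) or its steps (Tier~B). A \emph{read} specifies a query, a nonempty set of earlier writes and a budget $\delta_i\in(0,1)$. The \emph{label} $L_i$ of an operation is its code vector if it is a Tier~B write, and a constant otherwise. The \emph{history} before operation $i$ is $\mathcal H_i=(\omega,L_1,\dots,L_{i-1})$. The run is \emph{sealed} if the specification of each operation $i$ is a measurable function of $\mathcal H_i$.

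The history determines every earlier exact key, served key, residual and attention output. Free-running decoding is therefore sealed as long as the meter is only logged. The definition also allows an adversary who knows all residuals and picks each key and query after seeing them. It withholds the coins, the sign bits and the meter readings.

\begin{lemma}[Conditioning on the history]\label{lem:rect}
In a sealed run, $\Xi_1,\dots,\Xi_{i-1}$ are independent given $\mathcal H_i$. Each $\Xi_l$ has its original law, conditioned only on producing the label $L_l$ from the specification of operation $l$, which is now fixed.
\end{lemma}
\begin{proof}
Fix $\omega$ and one of the countably many label strings $(a_1,\dots,a_{i-1})$ of positive probability. These determine the specifications of operations $1,\dots,i-1$. Let $C_l$ be the set of coin values that produce $a_l$ under the $l$th specification. By induction on the length of the string,
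\[
\{L_l=a_l\text{ for all }l<i\}=\{\Xi_l\in C_l\text{ for all }l<i\}.
\]
A product measure conditioned on a product set is the product of the conditioned factors.
\end{proof}

\begin{theorem}[Adaptive meter]\label{thm:main}
In a sealed run, let $T_i$ be the true total variation of read $i$. Let $M_i$ be the meter~\eqref{eq:meter}, with budget $\delta_i$ and proxies~\eqref{eq:sigA} or~\eqref{eq:sigB}. Then, almost surely,
\[
\PP(T_i>M_i\mid\mathcal H_i)\le\delta_i,
\]
and $\E[M_i\mid\mathcal H_i]$ satisfies~\eqref{eq:tight1} and~\eqref{eq:tight2}. In particular, for an absolute constant $C$,
\[
\E[M_i\mid\mathcal H_i]\le T_i+C\sqrt{\log(3/\delta_i)}\cdot
\begin{cases}\max_tc_t/\sqrt m&\text{in Tier A},\\ \max_t\varsigma_t&\text{in Tier B}.\end{cases}
\]
If $\sum_i\delta_i\le\dreq$ almost surely, then with probability at least $1-\dreq$ every read has $T_i\le M_i$.
\end{theorem}
\begin{proof}
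Given $\mathcal H_i$, the query, $p$, $\pt$, the proxies and $\delta_i$ are constants. Each $\eta_t$ is then a function of the coins of one write, so the $\eta_t$ are independent by Lemma~\ref{lem:rect}. In Tier~A the coins keep their original law, and Lemma~\ref{lem:sign} applies. In Tier~B they are conditioned on their own codes, and Lemma~\ref{lem:coin} applies. Theorem~\ref{thm:shadow} now gives the conditional statements. The simplified bound follows from~\eqref{eq:tight1} if $\sigma\le1$, and from $M_i\le1$ otherwise. Finally, the expected number of violations is at most $\E\sum_i\delta_i$.
\end{proof}

\textbf{Comparison with the existing tiers.} Before clamping, WitCert's Tier~A reading is at least $\sum_t\pt_tc_t$, even if $T=0$. Ours converges to $T$ in probability as $m$ grows.

For Tier~B, take fixed keys and a fixed query, so that both meters are valid, and suppose $\varsigma_t=\varsigma$ for all $t$. Before clamping, WitCert reads at least $\varsigma\sqrt{2\log(2S/\delta)}$. Under stochastic rounding the $\varepsilon_t$ are independent with proxy $3\varsigma^2$, so Lemma~\ref{lem:mean} and~\eqref{eq:tight1} give
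\begin{equation}\label{eq:fixed}
\E T\le\frac{\sqrt3}2\varsigma+3\varsigma^2,\qquad
\E M\le\Bigl(1+\frac{\sqrt3}2+\frac\kappa{\sqrt2}\Bigr)\varsigma+\frac{15}2\varsigma^2.
\end{equation}
These bounds need only $\varsigma_t\le\varsigma$, and they include the larger error of our served keys. For $S=8192$ and a budget of $10^{-2}$ spread over $2\times10^5$ reads, the coefficient of $\varsigma$ falls from $7.28$ to at most $6.10$. By~\eqref{eq:tight2}, the first-order coefficient is also at most $1.87+2\kappa\|p\|$, which is much smaller for diffuse attention. The gain is not pointwise: because $\sigma_t=2\varsigma_t$, the older meter can read lower when a single token carries the noise.

\section{Closing the Loop}
\label{sec:gate}
A gate acts on the meter, so it leaks information about the coins and breaks the seal. We give two gates for which the leak is harmless. Fix $\tau\in(0,1)$. Call a read \emph{dangerous} if $T_i>\tau$, and call $M_i>\tau$ an \emph{alarm}. The \emph{oracle gate} serves exact attention on dangerous reads and compressed attention on all others. Both gates below have access to an exact backing store, and both serve compressed attention when there is no alarm.

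\medskip
\noindent\fbox{\parbox{0.965\linewidth}{\small
\textbf{Audit gate.} Use the budget $\dreq/(h(h+1))$, where $h-1$ is the number of reads served exactly so far. On an alarm, fetch the exact keys, compute $T_i$, and do what the oracle gate would do.\\[4pt]
\textbf{Refresh gate.} Divide the cache into $Q$ fixed groups, such as (layer, KV head) pairs, with each read confined to one group. In a group's $h$th epoch use the budget $\dreq/(Qh(h+1))$. On an alarm, serve exact attention and start the group's next epoch by rewriting its keys with fresh coins.}}
\medskip

\begin{theorem}[Gating on unbounded runs]\label{thm:gate}
Suppose that the coins affect generation only through the served keys and the served attention outputs.
\begin{enumerate}
\item[(a)] With probability at least $1-\dreq$, the audit gate produces the same entire run as the oracle gate with the same $\omega$ and coins.
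\item[(b)] With probability at least $1-\dreq$, the refresh gate never serves a dangerous read from the compressed cache. This remains true if generation also observes every alarm.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The oracle run is sealed, because $T_i$ is a function of the history. Evaluate the meter along that run with the audit budgets. Whether a read is dangerous is determined by its history, and the $h$th dangerous read has budget $\dreq/(h(h+1))$. By Theorem~\ref{thm:main}, the expected number of dangerous reads without an alarm is at most $\sum_{h\ge1}\dreq/(h(h+1))=\dreq$. If there is no such read, induction on the operations shows that the two gates make identical decisions.

(b) Give each pair (group, epoch) its own independent stream of coins. Fix one pair and absorb all other streams into $\omega$. Consider the modified run in which that group's alarms are suppressed during that epoch. It is sealed with respect to the remaining stream. The real run agrees with it until the first alarm of the epoch.

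Suppose that the real run passes a dangerous read in this epoch. Then no alarm has occurred in the epoch up to and including that read. Hence, in the modified run, the \emph{first} dangerous read of the epoch has $M_i\le\tau<T_i$. The events ``$i$ is that first read'' are disjoint, and each is determined by $\mathcal H_i$. Theorem~\ref{thm:main} therefore bounds the probability by $\dreq/(Qh(h+1))$. Sum over groups and epochs.
\end{proof}

The audit gate spends no budget on safe reads. With $\dreq=10^{-2}$ it uses $\kappa<3.58$ until the first dangerous read, for any number of layers, heads and steps. At that value the coefficient of $\varsigma$ in the bound~\eqref{eq:fixed} on $\E M$ is below $4.40$. The refresh gate is the one to use when alarms are visible to the client, for example through latency.

\section{Analysis}
\subsection{Lower bounds on a common family of inputs}
\label{sec:lower}
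Let $S=2S_0$ and $0<\rho\le1/\sqrt d$. Tokens $1,\dots,S_0$ have independent fair coordinates $x_{t,j}=\pm\frac14$, dithered with the fixed step $1$. The other $S_0$ tokens have key $0$ and are held exactly. The query is uniform on $\{\pm\rho\}^d$ and independent of everything else. Each quantized token then has noise scale $\varsigma=\rho/\sqrt{12}$.

The \emph{rounded} decoder serves $n$ and the \emph{subtractive} decoder serves $n-\xi$. A \emph{witness-free meter} is any function, possibly randomized, of the codes, the coins and the query. It is \emph{$\delta$-sound} if it falls below $T$ with probability at most $\delta$, for all fixed keys and queries. It is \emph{adaptively $\delta$-sound} if the same holds whenever the query is a randomized function of the exact and served keys.

\begin{theorem}[Optimality and separations]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following hold on this input, for $d\ge128$ and $e^{-d}\le\delta\le10^{-4}$. Each lower bound holds with probability at least $1/2$.
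\begin{enumerate}
\item[(a)] For either decoder, every $\delta$-sound witness-free meter reads at least $c_0\varsigma\bigl(1+\sqrt{\log(1/\delta)/S}\bigr)$.
\item[(b)] For the subtractive decoder, every adaptively $\delta$-sound witness-free meter reads at least $c_0\varsigma\bigl(1+\sqrt{d/S}\bigr)$.
\item[(c)] For either decoder, every $0$-sound meter reads at least $c_0\varsigma\sqrt d$, even if each token carries a witness of at most $d/100$ bits computed from its own key and coins.
\item[(d)] For the rounded decoder, our Tier~B meter is witness-free and adaptively $\delta$-sound, and $\E M\le C_0\varsigma\bigl(1+\sqrt{\log(1/\delta)/S}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Preliminaries.} All exact and served logits lie in $[-1,1]$, so $p_t$ and $\pt_t$ lie in $[e^{-2}/S,e^2/S]$. We have $\log(\pt_t/p_t)=\varepsilon_t-z$ for a common number $z$, and hence $|p_t-\pt_t|\ge e^{-2}|\varepsilon_t-z|/S$. Pair each quantized token with an exact one, and use $|\varepsilon_t-z|+|z|\ge|\varepsilon_t|$. This gives
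\begin{equation}\label{eq:tvlow}
T\ge\frac1{2e^2S}\sum_{t\le S_0}|\varepsilon_t|.
\end{equation}

Put $y_{t,j}=n_{t,j}-\xi_{t,j}$. This is uniform on $x_{t,j}+[-\frac12,\frac12]$, and almost surely it determines both the code and the coin. A witness-free meter thus sees exactly $(y,q)$. Call a coordinate \emph{ambiguous} if $|y_{t,j}|<\frac14$, which has probability $\frac12$ for either value of $x_{t,j}$. Given $y$, the ambiguous $x_{t,j}$ are independent and fair, and the others are determined. Let $N_t$ count the ambiguous coordinates of token $t$, and let $N=\sum_tN_t$. Hoeffding's inequality gives $\PP(N<S_0d/3)\le e^{-S_0d/18}<10^{-3}$.

We use the Paley--Zygmund inequality, $\PP(X\ge\theta\E X)\ge(1-\theta)^2(\E X)^2/\E X^2$ for $X\ge0$ and $0\le\theta\le1$. Let $Z$ be a sum of independent symmetric variables, each with fourth moment at most three times its squared variance. Then $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality, and Paley--Zygmund applied to $Z^2$, give
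\begin{equation}\label{eq:pz}
\E|Z|\ge\sqrt{\E Z^2/3},\qquad\PP\bigl(Z\ge\tfrac12\sqrt{\E Z^2}\bigr)\ge\tfrac3{32}.
\end{equation}

(a) Fix $(y,q)$ with $N\ge S_0d/3$. For either decoder we can write $\pm\varepsilon_t=\mu_t+\rho Z_t/(4\sqrt d)$, with a fixed choice of sign and a fixed $\mu_t\ge0$. Here the $Z_t$ are independent sums of $N_t$ fair signs. By~\eqref{eq:tvlow},
\[
T\ge\frac{\rho H}{8e^2S\sqrt d},\qquad H=\sum_t(Z_t)_+.
\]
We give two lower bounds on $H$. First, \eqref{eq:pz} and $\sqrt{N_t}\ge N_t/\sqrt d$ give $\E H\ge S_0\sqrt d/(6\sqrt3)$, while $\E H^2\le S_0^2d$. So $H\ge S_0\sqrt d/(12\sqrt3)$ with probability at least $1/432\ge4\delta$.

Second, let $\ell=\lfloor\frac14\log(1/\delta)\rfloor$, so that $2\le\ell\le d/4\le N$. Split the $N$ signs into $\ell$ blocks of size at least $N/(2\ell)$, and apply~\eqref{eq:pz} to each. Then $H\ge\sum_tZ_t\ge\sqrt{N\ell/8}$ with probability at least $(3/32)^\ell\ge\delta^{0.6}\ge4\delta$.

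Let $\Gamma$ be the bound claimed in (a). For small enough $c_0$, the larger of the two estimates gives $\PP(T\ge\Gamma\mid y,q)\ge4\delta$. A $\delta$-sound meter $M^\star$ therefore satisfies
\[
\delta\ge\PP(T>M^\star)\ge4\delta\,\PP(M^\star<\Gamma,\ N\ge S_0d/3).
\]
Hence $\PP(M^\star<\Gamma)\le\frac14+10^{-3}$.

(b) Now $y$ is the served key, so an adaptive query may depend on it. Let $a_j$ be the sum of the ambiguous $x_{t,j}$ in channel $j$. Set $q^*_j=\rho\,\mathrm{sign}(a_j)$, breaking ties by independent fair signs. Given $y$, the vector $q^*$ is uniform on $\{\pm\rho\}^d$. Thus $(y,q^*)$ and $(y,q)$ have the same law, and so does the meter's reading in the two experiments.

The variables $U_j=(q_j^*/\rho)\sum_t(x_{t,j}-y_{t,j})$ are independent, with $\E U_j^2=S_0/12$. Given $y$, the entry $q^*_j$ is centred and $\sum_t(x_{t,j}-y_{t,j})-a_j$ is fixed. Hence $\E U_j=\E|a_j|$. The variable $a_j$ is a sum of $S_0$ independent symmetric terms with variance $1/32$ and fourth moment $1/512$. So~\eqref{eq:pz} gives $\E U_j\ge\sqrt{S_0/96}$. By Chebyshev's inequality, $\sum_jU_j\ge\frac d2\sqrt{S_0/96}$ with probability at least $1-32/d\ge\frac34$.

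Under $q^*$ we have $\sum_t|\varepsilon_t|\ge\rho\sum_jU_j/\sqrt d$. By~\eqref{eq:tvlow}, $T$ is then at least a constant times $\varsigma\sqrt{d/S}$ with probability at least $\frac34$. An adaptively sound meter must read this much with probability at least $\frac34-\delta$ under $q^*$, and hence under $q$. Use whichever of this bound and (a) is larger, and decrease $c_0$.

(c) Given $y$, identify the ambiguous part of $x_t$ with a point of $\{\pm1\}^{N_t}$. Let $\mathcal K_t$ be the set of points that produce the stored witness, and let $\phi_t=2^{-N_t}|\mathcal K_t|$. Then $\E\log(1/\phi_t)$ is the conditional entropy of the witness, which is at most $(d/100)\log2$.

Let $h_t^\pm$ be the Hamming distance from $\mathcal K_t$ to the sign pattern of $\pm q$ on those coordinates. That pattern is uniform and independent of $\mathcal K_t$. The bounded differences inequality~\cite[Theorem~6.2]{blm} states that a $1$-Lipschitz function on this cube falls $u$ below its mean with probability at most $e^{-2u^2/N_t}$. Since $h_t^\pm=0$ with probability $\phi_t$, its mean over $q$ is at most $\sqrt{(d/2)\log(1/\phi_t)}$. Jensen's inequality now gives
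\[
\E\sum_t(h_t^++h_t^-)\le S_0d\sqrt{(\log2)/50}<0.118\,S_0d.
\]
By Markov's inequality, with probability at least $1-0.472-10^{-3}>\frac12$, this sum is at most $S_0d/4$ and also $N\ge S_0d/3$.

The two nearest points of $\mathcal K_t$ give logits that differ by $\rho(N_t-h_t^+-h_t^-)/(2\sqrt d)$. For one of them, $|\varepsilon_t|$ is at least half that amount. Choose it for every token. The resulting keys have positive conditional probability given everything the meter sees, and they satisfy $\sum_t|\varepsilon_t|\ge\rho S_0\sqrt d/48$. A $0$-sound meter must cover them almost surely, so~\eqref{eq:tvlow} proves (c).

(d) Soundness follows from Theorem~\ref{thm:main}. Here $\sigma=2\varsigma\le1/\sqrt{3d}$ and $\kappa^2\le3d$, so $\kappa\sigma\le1$. Also $\|\pt\|\le e/\sqrt S$, and $\E T=O(\varsigma)$ by~\eqref{eq:fixed}. Substitute these into~\eqref{eq:tight2}.
\end{proof}

On this input the quantized tokens hold attention mass at least $e^{-2}/2$. Together with~\eqref{eq:eform} and~\eqref{eq:vs}, this gives the WitCert row of Table~\ref{tab:rates}. For fixed $S$ and $\delta$, parts (b) and (d) differ by a factor of order $\sqrt d$, although the two systems store the same bits. Part (c) separates our meter from deterministic certificates with such constant-size witnesses as $d\to\infty$. It makes no claim about a 32-byte witness at $d=128$.

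\subsection{The price in served accuracy}
If $f$ is the fractional part of $x/s$, the rounded decoder has mean squared error $s^2f(1-f)$. This is at most $s^2/4$, and it averages to $s^2/6$ over uniform $f$. The subtractive decoder achieves $s^2/12$. For scalar codes, such a trade-off cannot be avoided by any conditionally unbiased shadow.

\begin{proposition}[Served and shadow precision]\label{prop:price}
Let $x$ be uniform on $[0,1]$, encoded into one of $K\ge2$ codes with coins independent of $x$. Let $\hat x$ and $x'$ be functions of the code and the coins, with $\E[x'\mid x,\hat x]=x$ and finite mean squared errors $D$ and $V$. Then
\[
1/D+1/V\le12K^2.
\]
The pair in Lemma~\ref{lem:coin}, with $s=1/(K-1)$, attains $12(K-1)^2$.
\end{proposition}
\begin{proof}
Once the coins are fixed, any function of the code takes at most $K$ values. Its distance from $x$ is at most $u$ with probability at most $2Ku$. Its mean squared error is therefore at least $\int_0^{1/(2K)}2u(1-2Ku)\,du=1/(12K^2)$. In particular $D,V>0$. Conditional unbiasedness makes $\hat x-x$ and $x'-x$ orthogonal. So $(V\hat x+Dx')/(D+V)$ has mean squared error $DV/(D+V)$, which proves the inequality. For our pair, $D=s^2/6$ and $V=\frac{s^2}3\,\E[f^3+(1-f)^3]=s^2/6$.
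\end{proof}

\subsection{Scope and open problems}
\textbf{Scope.} As in~\cite{witcert}, the certified object is one attention distribution, at the query the run actually produced. Value errors and final task quality are not covered. The theorems assume exact arithmetic and ideal coins. An implementation must keep its seed private and use fresh coins whenever a slot is rewritten. Tier~B needs a second inner product per token and a second pass over the logits. Tier~A, evaluated directly, needs $O(md)$ operations per token. We have not measured either in a serving system.

\textbf{Open problems.} (1) How much accuracy must be lost if the numerical readings, and not only the alarms, are revealed to an adaptive client? (2) Can the tokens in Tier~A share their Gaussian vectors, which would reduce its cost, while keeping the $\ell_2$ margin? (3) Which other points on the curve of Proposition~\ref{prop:price} can scalar codes approach?

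\section{Conclusion}
The exponential certificate has an exact optimal form, and that form gains nothing at first order. A larger gain comes from the dither that the cache can already regenerate. If generation reads the rounded key, the hidden dither gives a conditionally unbiased measurement of the rounding error. The resulting meter is valid in free-running decoding with sealed coins, stores no witness, supports gating without a fixed horizon, and is optimal up to a constant among witness-free meters on the family of Sec.~\ref{sec:lower}.

\end{document}
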